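# Finitely Many Bang and Singular Arcs in Generic Average Optimal Control-Affine Problems of Class C⁴

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average (ensemble) optimal control problems with one bounded control, control-affine dynamics of class $C^4$, a fixed horizon and a free endpoint. In dimension $n\ge4$, we prove that for an open and dense set of probability distributions on a ball of $C^4$ systems, the optimal control is unique and has finitely many bang and singular arcs. The strict generalized Legendre–Clebsch condition holds on the singular arcs. Any distribution can be brought into this set by adding one scenario with arbitrarily small probability. We deduce this from a result valid in every dimension: each fixed problem acquires these properties after the addition of a generic $C^4$ running cost, affine in the control and depending on time and on the first two primitives of the control. No convexity, Legendre or Lie bracket condition is assumed. For the resulting problems, sample average approximation finds the exact sequence of arcs, except with exponentially small probability.

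## I. Introduction

This article concerns problems in which one control drives a family of systems indexed by a random parameter, and the mean cost is minimized. We consider problem $(P)$:
$$\min_{u\in\mathcal U}J(u),\qquad J(u):=\int_\Omega g(x(T,\omega),\omega)\,d\mu(\omega),$$
subject to
$$\dot x=f_0(x,\omega)+u(t)f_1(x,\omega),\qquad x(0,\omega)=x_0\in\mathbb R^n,$$
where $\mathcal U$ is the set of measurable functions $u:[0,T]\to[-1,1]$.

Bettiol and Khalil [3] proved a maximum principle for such problems. From it, Aronna, de Lima Monteiro and Sierra [1], [2] obtained the singular feedback
$$u=-\frac AB,\qquad A=\int_\Omega p\cdot[f_0,[f_0,f_1]]\,d\mu,\quad B=\int_\Omega p\cdot[f_1,[f_0,f_1]]\,d\mu,\tag{1}$$
and compared it with a sample average solution. To describe the whole optimal control by (1) and a finite list of junction times, one must know that there are finitely many arcs and that $B\neq0$ on the singular ones.

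Both properties fail in Fuller's example [4], where the switching times accumulate. Kupka [5] and Zelikin and Borisov [6] showed that chattering extremals persist under perturbation in high dimension. Generic finiteness is known for time-optimal control in the plane [7], [8]. In higher dimension, generic singular trajectories have minimal order [9], [10]. The closest result to ours is that of Boarotto and Sigalotti [11]: time-optimal controls of generic systems are smooth outside a countable set, which may still accumulate. Generic linear $L^\infty$ perturbations of the cost give a unique bang-bang minimizer, with no bound on its switchings [12]. A total variation penalty suppresses chattering, but changes the class of problems [13]. Structural stability is known when the structure and coercivity are assumed [14], [15]. For sample average approximation, consistency is proved in [16], and limit theorems under Tikhonov regularization in [17].

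In this work we show that, for generic data of class $C^4$, the minimizer of $(P)$ is unique, has finitely many arcs, and satisfies $B>|A|$ on its singular arcs. Genericity refers either to the distribution, when $n\ge4$ (Theorem VI.2), or to an added running cost, for any fixed system and distribution (Theorem VI.1). Averaging links the two statements, because a new scenario adds its own cost to $J$.

The exponent four matters. Fuller's phenomenon is driven by brackets of length five, and a $C^4$-small perturbation changes these only slightly. We therefore have to move the minimizer away from the degenerate points. The results concern the minimizer of each problem, not all extremals, so they are compatible with [5], [6]. They do not settle Agrachev's question [18] about all time-optimal trajectories of a $C^\infty$-generic system.

Several tools are borrowed. Our second variation uses Goh's transformation [19] in the manner of [20]. Adding a penalty that vanishes on one minimizer goes back to Mañé [21]. The patching in Lemma V.1 follows Donaldson [22], and the monotone quantity in Lemma V.4 is in the spirit of Weiss [23].

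The paper is organized as follows. Section II fixes the notation and assumptions. Section III derives necessary conditions, and Section IV proves a stability estimate. Section V, the core of the proof, removes the times at which (1) becomes $0/0$. Section VI contains the main theorems, Section VII treats sampling and examples, and Section VIII concludes.

## II. Preliminaries

We write $[f,h]=Dh\,f-Df\,h$. The set $\mathcal U$ carries the weak-$*$ topology, for which it is compact and metrizable. Probability measures carry the topology of weak convergence. We assume throughout:

**(H0)** The measure $\mu$ is a Borel probability on a complete separable metric space $\Omega$. The maps $f_0,f_1,g$ and their $x$-derivatives up to order four are bounded and continuous on $\mathbb R^n\times\Omega$.

### A. Added running costs

Put $y_u(t)=\int_0^tu$ and $w_u(t)=\int_0^ty_u$. Let $\mathcal L^*=W^{4,\infty}(\mathbb R^3)^2$, and let $\mathcal L$ be its closed subspace of $C^4$ pairs. For $L=(L_0,L_1)\in\mathcal L^*$, problem $(P_L)$ is to minimize
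$$J_L(u)=J(u)+\int_0^T(L_0+uL_1)(t,y_u,w_u)\,dt .$$
Since $(t,y_u,w_u)$ stays in a compact set, functions are tacitly extended and cut off outside it.

After adding $t,y,w$ and the running cost as states, $(P_L)$ has the form $(P)$, with vector fields whose third derivatives are Lipschitz. Brackets and costates below refer to this enlarged system. All costs $L$ lie in a fixed large open ball of $\mathcal L^*$. Convergence and neighborhoods of *data* $(L,\mu)$ refer to the $C^3$ norm for $L$ and to weak convergence for $\mu$.

### B. The switching function

For any control $u$, let $p$ solve $-\dot p=(Df_0+uDf_1)^\top p$ with $p(T)=-\nabla g$. For a vector field $h$, set $\langle h\rangle=\int_\Omega p\cdot h(x,\omega)\,d\mu$, so that $\frac d{dt}\langle h\rangle=\langle[f_0+uf_1,h]\rangle$. With $f_{iI}=[f_i,f_I]$, define
$$\Psi=\langle f_1\rangle,\quad A=\langle f_{001}\rangle,\quad B=\langle f_{101}\rangle,\quad E=\begin{pmatrix}E_0&E_1\\E_1&E_2\end{pmatrix}=\begin{pmatrix}\langle f_{0001}\rangle&\langle f_{1001}\rangle\\\langle f_{0101}\rangle&\langle f_{1101}\rangle\end{pmatrix}.$$
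The matrix $E$ is Lipschitz in $t$, and it is symmetric by Jacobi's identity. We have
$$\dot\Psi=\langle f_{01}\rangle,\qquad \ddot\Psi=A+uB,\qquad \frac d{dt}\binom AB=E\binom1u.\tag{2}$$
Put $B_\pm=B\pm A$, and $e_v=E_0+2vE_1+v^2E_2$ for $v\in\mathbb R$. If $L\in\mathcal L$, one more differentiation gives
$$\dot e_v=\Theta_v+(u-v)\Xi_v,\tag{3}$$
where $\Theta_v$ and $\Xi_v$ are averages of brackets of length five. They are continuous in $(t,u,v)$.

We use two standard facts (compare [1], [3]).

**(F1)** The quantities $J_L,\Psi,\dot\Psi,A,B,E$ are jointly continuous in $t$, $u$ and the data. Hence optimal controls exist, and limits of optimal controls are optimal for the limit data.

**(F2)** The derivative of $J_L$ in the direction $v$ is $-\int_0^T\Psi v\,dt$. Hence optimal controls satisfy $u\Psi=|\Psi|$ a.e.

Let $Z=\{t:\Psi(t)=\dot\Psi(t)=0\}$. A time in $Z$ is *degenerate* if $A=B=0$ there. Recall that $\dot\Psi=\ddot\Psi=0$ a.e. on $\{\Psi=0\}$.

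Our local arguments are invariant under two symmetries: changing $(u,\Psi)$ to $(-u,-\Psi)$, and doing so while reversing time. Both exchange $B_+$ and $B_-$.

### C. Three perturbations

By (F1), (F2) and (2), the functional $J_L$ determines $\Psi,A,B,E$, and does so linearly. We use the following additions to it.

- A *price* $-\int\psi(t)u\,dt$ adds $\psi$ to $\Psi$, $\ddot\psi$ to $A$ and $\dddot\psi$ to $E_0$. It leaves $B,E_1,E_2$ unchanged.
- A *planar cost* $\int\ell(t,y_u)\,dt$ adds $\ell_y$ to $\dot\Psi$, $\nabla\ell_y$ to $(A,B)$ and $D^2\ell_y$ to $E$. It leaves $\Psi(T)$ unchanged.
- The *anchor* at $\bar u$ is $\Pi_{\bar u}(u)=\frac12d(u,\bar u)^2$, where
$$d(u,\bar u)^2=\|W\|_2^2+W(T)^2+Y(T)^2,\qquad Y=y_u-y_{\bar u},\quad W=w_u-w_{\bar u}.$$

Up to a constant, $\Pi_{\bar u}=\int(\frac12w^2+wy+yu-\varphi u)\,dt$, where
$$\varphi(t)=y_{\bar u}(T)+(T-t)w_{\bar u}(T)+\int_t^T(s-t)w_{\bar u}(s)\,ds .$$
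Since $\varphi''''=\bar u$, the anchor is an element of $\mathcal L^*$ whose norm is bounded in terms of $T$. Its contribution to $\Psi$ vanishes at $u=\bar u$. It adds $-W$ to $A$, $-Y$ to $E_0$, and nothing to $B,E_1,E_2$.

To *anchor* $L$ at an optimal control $\bar u$ is to replace it by $L+\kappa\Pi_{\bar u}$ with $\kappa>0$ small. This preserves $\Psi,A,B,E$ along $\bar u$, and the new cost satisfies
$$J_L(u)\ge J_L(\bar u)+\tfrac\kappa2\,d(u,\bar u)^2\qquad\text{for all }u\in\mathcal U.\tag{4}$$

### D. Regular problems

**Definition II.1.** Problem $(P_L)$ is *regular* if some control $\bar u$ satisfies (4) with $\kappa>0$ and, along $\bar u$,
$$\Psi(0)\Psi(T)\ne0,\qquad Z\text{ has no isolated point},\qquad B>|A|\ \text{ on }Z.$$

**Lemma II.2.** *Suppose that $B_\pm>0$ on an interval $I$, along an optimal control. Then $|\Psi|$ is convex on $I$. If moreover $B_\pm\ge c$ on $[t-\eta,t+\eta]\subset I$ and $\Psi(t)\neq0$, then $\max|\Psi(t\pm\eta)|\ge c\eta^2/2$.*

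*Proof.* Where $\Psi\ne0$, the second derivative of $|\Psi|$ is $B_+$ or $B_-$. A continuous nonnegative function that is convex on each interval where it is positive is convex. For the bound, move from $t$ in a direction in which $|\Psi|$ does not decrease. ∎

Thus a regular problem has a unique optimal control, and the zero set of $\Psi$ consists of finitely many simple zeros and finitely many intervals. On these *singular arcs* the control is given by (1) and lies in $(-1,1)$. Elsewhere it equals $\operatorname{sign}\Psi$, so it jumps at every junction.

The lemma also shows that singular arcs persist. Let data and optimal controls converge, and suppose that in the limit $\Psi=0$ and $B_\pm>0$ on an open interval. Then on every compact subinterval the switching functions eventually vanish, and the controls converge uniformly by (1).

## III. Necessary optimality conditions

We first compare two controls $u,\tilde u$ for the same data. Let $Y=y_{\tilde u}-y_u$, $W=w_{\tilde u}-w_u$, $d=d(\tilde u,u)$ and $\Delta(t)=Y(t)^2+|W(t)|+d$.

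**Lemma III.1.** *The following hold, with constants independent of the controls.*

(i) $\|Y\|_\infty\le Cd^{2/5}$ *and* $\|\Delta\|_\infty\le Cd^{4/5}$.

(ii) $(\tilde A,\tilde B)=(A,B)+Y(E_1,E_2)+O(\Delta)$ *and* $\tilde E=F(t,Y)+O(\Delta)$. *Here $F$ is Lipschitz, does not depend on $\tilde u$, and satisfies $F(t,0)=E(t)$.*

(iii) $\dot{\tilde\Psi}-\dot\Psi=\frac12(B+\tilde B)Y+R$, *where*
$$|R|\le Cd,\qquad |R(t)-R(s)|\le C\big(d|t-s|^{1/2}+d^{6/5}\big).$$

*Proof.* We have $|\ddot W|\le2$. Comparing $W$ with its tangent line on an interval of length $l$ containing $t$ gives $|W(t)|+l|Y(t)|\le C(l^{-1/2}d+l^2)$. Taking $l$ proportional to $d^{2/5}$ proves (i). The identity $\int_s^tY^2=[YW]_s^t-\int_s^tW\dot Y$ then gives
$$\int_s^t\Delta\le C\big(d|t-s|^{1/2}+d^{6/5}\big)\le Cd.\tag{5}$$

The pair $z=(x,p)$ solves $\dot z=X_0(z)+uX_1(z)$, where $X_i=(f_i,-Df_i^\top p)$. Goh's variable $\zeta=\tilde z-z-YX_1(z)$ satisfies
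$$\dot\zeta=(DX_0+\tilde uDX_1)\zeta+YN_1+Y\dot YN_2+O(|\tilde z-z|^2),\tag{6}$$
where $N_1=[X_1,X_0](z)$ and $N_2=(DX_1X_1)(z)$ are Lipschitz in $t$.

Hence $\xi=\zeta-WN_1-\frac12Y^2N_2$ satisfies $|\dot\xi|\le C(|\xi|+\Delta)$. Its $x$-component satisfies this inequality by itself and vanishes at $0$, so it is $O(d)$ by (5) and Grönwall's inequality. The terminal condition on $p$ gives $\xi(T)=O(d)$. A backward application of Grönwall's inequality now yields
$$\tilde z=z+YX_1(z)+O(\Delta).$$
Taylor's formula gives (ii), where $F(t,Y)$ is obtained by evaluating the integrand of $E$ at $z+YX_1(z)$.

Define $R$ by (iii). Then $R(0)=O(d)$, and by (2),
$$\dot R=\tilde A-A+\tfrac12(u+\tilde u)(\tilde B-B)-\tfrac12(\dot B+\dot{\tilde B})Y .$$
By (ii) and (2) the terms linear in $Y$ cancel. So $\dot R=O(\Delta)$, and (5) completes the proof. ∎

**Lemma III.2.** *Fix data and a control $\bar u$. There is a quadratic form $\mathcal K$ on $L^2\times\mathbb R$, with $|\mathcal K(y,h)|\le C(\|y\|_1+|h|)^2$, that has the following property. Suppose that a sequence of data converges to the given data, that $u_k,\tilde u_k\to\bar u$ in $L^2$, that $\lambda_k\to0^+$, and that $(Y_k,Y_k(T))/\lambda_k\rightharpoonup(y,h)$. Then, with both switching functions computed for the $k$-th data,*
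$$-\lambda_k^{-2}\int(\tilde\Psi_k-\Psi_k)\dot Y_k\,dt=\int B\,(Y_k/\lambda_k)^2dt+\mathcal K(y,h)+o(1).$$

*Proof.* By (6) and the same two applications of Grönwall's inequality, $\|\zeta_k\|_\infty\le C(\|Y_k\|_1+|Y_k(T)|)=O(\lamb_k)$, where $\lamb_k:=\lambda_k$. The last two terms of (6) are $o(\lambda_k)$ in $L^1$, because $\dot Y_k\to0$ in $L^2$.

So $\zeta_k(t,\omega_k)/\lambda_k\to\zeta(t,\omega)$ boundedly whenever $\omega_k\to\omega$. The limit solves
$$\dot\zeta=(DX_0+\bar uDX_1)\zeta+yN_1,\qquad \zeta_x(0)=0,$$
with $(\zeta+hX_1)_p=-D^2g\,(\zeta+hX_1)_x$ at $T$. It is linear in $(y,h)$ and bounded by $C(\|y\|_1+|h|)$.

After integration by parts, the integral on the left becomes
$$\int(\dot{\tilde\Psi}_k-\dot\Psi_k)Y_k-(\tilde\Psi_k-\Psi_k)(T)Y_k(T).$$
Expand the integrands $H_{01}=p\cdot f_{01}$ and $H_1=p\cdot f_1$ to first order. Since $DH_{01}X_1=p\cdot f_{101}$, $DH_1X_1=0$ and $\|Y_k\|_\infty\to0$, we obtain the claim with
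$$\mathcal K(y,h)=\int_0^Ty\int_\Omega DH_{01}\zeta\,d\mu\,dt-h\int_\Omega DH_1\zeta(T)\,d\mu.\qquad∎$$

**Lemma III.3.** *Let $\bar u$ satisfy (4) with $\kappa\ge0$. Let*
$$y(t)=\int_0^tv+\sum_jb_j\mathbf 1_{\{t>t_j\}},\qquad h=y(T).$$
*Here $v$ is bounded and vanishes outside $\{|\bar u|\le1-\delta\}$ for some $\delta>0$, and the $t_j\in(0,T)$ are finitely many simple zeros of $\Psi$. Then*
$$\mathcal Q(y,h):=\int By^2+\mathcal K(y,h)+\frac12\sum_j|\dot\Psi(t_j)|b_j^2\ \ge\ \kappa\Big(\Big\|\int_0^\cdot y\Big\|_2^2+h^2\Big).$$
*In particular, any two simple zeros $a<b$ in $(0,T)$ satisfy*
$$|\dot\Psi(a)|+|\dot\Psi(b)|+2\int_a^bB\ge-C(b-a)^2.\tag{7}$$

*Proof.* Add $\lambda v$ to $\bar u$ and move each switching $t_j$ by $\lambda|b_j|/2$, in the direction that makes $Y/\lambda\to y$. Call the resulting control $u_\lambda$. Then
$$-\int\Psi\dot Y=\tfrac14\lambda^2\sum_j|\dot\Psi(t_j)|b_j^2+o(\lambda^2).$$
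Integrate (F2) along the segment from $\bar u$ to $u_\lambda$. Lemma III.2 and dominated convergence give $J_L(u_\lambda)-J_L(\bar u)=\frac12\lambda^2\mathcal Q(y,h)+o(\lambda^2)$. Now use (4). For (7), take $y=\mathbf 1_{(a,b]}$. ∎

**Lemma III.4.** *Let $u$ be optimal, and let $t_0\in Z$ be a nondegenerate time with $B(t_0)\le0$. Then $u\equiv1$ or $u\equiv-1$ near $t_0$.*

*Proof.* If $B_+B_-<0$ at $t_0$, then $\ddot\Psi$ has a strict sign near $t_0$, and we are done. Otherwise $B(t_0)<0$, and by symmetry we may assume that $B_+(t_0)<0$ and $B_-(t_0)\le0$.

On a short interval $I$ around $t_0$ we have $|u|=1$ a.e. Indeed, otherwise some $v\neq0$ of mean zero, supported in $I$, is allowed in Lemma III.3 and gives $\mathcal Q\le(\max_IB+C|I|)\|y\|_2^2<0$. Since $B_+\ne0$, it follows that $u=-1$ a.e. on $I\cap\{\Psi\le0\}$.

Suppose that $\{\Psi>0\}$ accumulates at $t_0$, say from the right. On this set $\Psi$ is strictly concave, so its components begin at simple zeros $a_k\downarrow t_0$. Apply (7) to $a_j<a_k$ and let $j\to\infty$. This gives
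$$\dot\Psi(a_k)\ge\big(-B_+(t_0)-B_-(t_0)-o(1)\big)(a_k-t_0).$$
But $\ddot\Psi\le-B_-(t_0)+o(1)$ near $t_0$, a contradiction. ∎

## IV. Stability

Call $(P_L)$ *tame* if some $\bar u$ satisfies (4) with $\kappa>0$ and, along $\bar u$:

- $Z$ is a finite union of intervals of positive length;
- $B>0$ on $Z$, and $B_\pm>0$ on $Z$ except at finitely many times;
- $\Psi$ has finitely many zeros outside $Z$, none of them at $0$ or $T$.

Regular problems are tame. Write $\|Y\|_\circ=\|Y\|_2+|Y(T)|$.

**Proposition IV.1.** *Tame data have an open neighborhood $\mathcal N$ with the following properties. Let $u_1,u_2$ be optimal for two data in $\mathcal N$, and put $Y=y_{u_2}-y_{u_1}$. Let $r$ be the second switching function minus the first, both computed along $u_1$.*

(i) $\|Y\|_\circ\le C(\|\dot r\|_2+|r(T)|)$ *and* $\|Y\|_\infty\le C\|r\|_{C^1}$.

(ii) *Every problem in $\mathcal N$ satisfies (4) with some $\kappa>0$.*

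(iii) *If the given problem is regular, so is every problem in $\mathcal N$. They all have the same sequence of arcs, and the junction times of $u_1$ and $u_2$ differ by at most $C\|r\|_{C^1}$.*

*Proof.* (i) Let $\mathcal H$ consist of the pairs $(y,h)\in L^2\times\mathbb R$ such that $y$ is constant on each bang arc of $\bar u$, vanishes on the first arc if it is bang, and equals $h$ on the last arc if it is bang. The pairs allowed in Lemma III.3 are dense in $\mathcal H$, since $\bar u$ is continuous on $Z$ and reaches $\pm1$ there only finitely often. Hence $\mathcal Q>0$ on $\mathcal H\setminus\{0\}$.

Suppose that the first estimate fails in every neighborhood. Then there is a sequence of pairs, with data converging to the tame data, for which $Y\neq0$ and $\|\dot r\|_2+|r(T)|=o(\|Y\|_\circ)$. By the persistence of singular arcs, $u_1,u_2\to\bar u$ in $L^2$.

Put $\hat y=Y/\|Y\|_\circ$, and pass to a subsequence with $(\hat y,\hat y(T))\rightharpoonup(y,h)$. On compact subsets of $\{\Psi\ne0\}$ the two controls eventually agree, so $(y,h)\in\mathcal H$. Near a simple zero $t_j$, each control switches exactly once, so $\hat y$ is monotone between two constants. Therefore $\hat y\to y$ strongly outside any neighborhood of $Z$.

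Let $\Psi_i$ be the switching function of $u_i$ for its own data. By (F2),
$$\int(|\Psi_1|+|\Psi_2|)|\dot Y|=\int(\Psi_2-\Psi_1)\dot Y .$$
Divide by $\|Y\|_\circ^2$. On the left, the interval between the two switchings near $t_j$ contributes $\frac12|\dot\Psi(t_j)|b_j^2+o(1)$, where $b_j$ is the jump of $y$. On the right, the contribution of $r$ is $o(1)$, and Lemma III.2 applies to the rest. Since $B\ge c>0$ near $Z$, we obtain
$$\mathcal Q(y,h)+c\limsup\|\hat y-y\|_2^2\le0.$$
So $(\hat y,\hat y(T))\to0$ strongly, which contradicts the normalization.

For the second estimate, enlarge the components of $Z$ slightly to intervals on which $B\ge c$. Outside these intervals, and at their endpoints, the description above gives $|Y|\le C\|Y\|_\circ$. The function $\chi=\Psi_2-\Psi_1$ satisfies $\chi\dot Y\ge0$. By Lemma III.1,
$$\dot\chi=(B+o(1))Y+O(\|r\|_{C^1}).$$

Suppose that $Y>K\|r\|_{C^1}$ somewhere, with $K$ large. On a maximal interval where this holds, $\chi$ is strictly increasing. But $Y$ increases at some time of this interval and decreases at a later one. So $\chi\ge0$ at the first time and $\chi\le0$ at the second, a contradiction. The lower bound on $Y$ is symmetric.

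(ii) Let $u_1$ be optimal for a cost $L'$ in $\mathcal N$. For small $\kappa'>0$, the cost $L'-\kappa'\Pi_{u_1}$ is also in $\mathcal N$, and it gives $r=0$. By (i), its optimal control is $u_1$. This is (4).

(iii) Simple zeros persist. Near each singular arc, Lemma II.2 shows that the new zero set is one interval, close to that arc. The control jumps at each junction by an amount bounded below, so each junction moves by at most $C\|Y\|_\infty$. ∎

## V. Removal of degenerate times

Fix $\mu$, a cost $L^0\in\mathcal L$, and an open ball $\mathcal B\subset\mathcal L^*$ centered at $L^0$. By the degenerate times of $L$ we mean those of all its optimal controls.

Each property obtained below says that $(t,\Psi,\dot\Psi,A,B,E)$ avoids a closed set along all optimal controls. By (F1), such a property survives $C^3$-small changes of $L$. In particular, by mollifying $L-L^0$, we may take $L\in\mathcal B\cap\mathcal L$ whenever needed.

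**Lemma V.1.** *Let $i\in\{0,1,2\}$, and let $\mathcal S$ be a finite union of $i$-dimensional subspaces of the space of symmetric $2\times2$ matrices. Suppose that $L\in\mathcal B$ has $\operatorname{rank}E\ge i$ at all degenerate times. Then there are costs in $\mathcal B$, arbitrarily close to $L$, that have $E\notin\mathcal S$ at all degenerate times.*

*Proof.* Anchor $L$ at an optimal control $\bar u$, and denote its quantities by bars. Add the planar cost $\ell=\rho^4\Lambda(t/\rho,y/\rho)$, where $\|\Lambda\|_{C^4}\le\eta$. Here $\eta$ is small and fixed, and $\rho\to0$.

By (4), every new optimal control has $d=O(\rho^2)$. Lemma III.1 gives along it, uniformly in $\Lambda$,
$$E=\tilde F(t,y)+D^2\ell_y+O(\rho^{8/5}),\qquad (A,B)=G(t,y)+O(\rho^{8/5}).\tag{8}$$
Here $\tilde F(t,y)=F(t,y-\bar y(t))$ is Lipschitz, and $G=(\bar A,\bar B)+(y-\bar y)(\bar E_1,\bar E_2)$.

Let $S_\rho$ be the set of points $(t,y(t))$ with $t$ degenerate, taken over all such $\Lambda$ and all their optimal controls. As $\rho\to0$, these times approach the degenerate times of $\bar u$, and $y-\bar y\to0$. If $q_1,q_2\in S_\rho$ and $|q_1-q_2|\le2\rho$, then (2) and (8) give
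$$\bar E(t_1)(q_2-q_1)=G(q_2)-G(q_1)+o(\rho)=o(\rho).$$
By the rank assumption, in each unit square the set $S_\rho/\rho$ lies within $o(1)$ of an affine subspace of dimension $2-i$. For any fixed small $c>0$, it is therefore covered there by $Cc^{i-2}$ discs of radius $c$, once $\rho$ is small.

We now choose $\Lambda$ so that
$$\Phi(q)=\rho^{-1}\tilde F(\rho q)+D^2\Lambda_y(q)$$
stays at a fixed positive distance from $\mathcal S$ on $S_\rho/\rho$. The Lipschitz constant of $\Phi$ is bounded independently of $\rho$ and $\Lambda$.

Fix a square of the integer grid. Consider the matrices $M$ in the unit ball for which $\Phi+M$ comes within $c$ of $\mathcal S$ at some point of $S_\rho/\rho$ in that square. They fill a volume of at most $Cc^{i-2}c^{3-i}=Cc$. So if $c\ll\eta_1^3$, some $M$ with $|M|\le\eta_1$ is not among them. Add to $\Lambda$ the cubic
$$\tfrac12M_0t^2y+\tfrac12M_1ty^2+\tfrac16M_2y^3,$$
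centered at the square. Multiply it by a cutoff equal to one on the square and supported in the concentric open square of side two.

Start from $\Lambda=0$ and treat the four parity classes of squares in turn. Within a class, the supports are disjoint. Use constants $\eta\gg\eta_1\gg c_1\gg\eta_2\gg\dots\gg c_4$, independent of $\rho$, so that the later classes preserve half of each earlier margin.

Since $\mathcal S$ is a cone, (8) now gives $\operatorname{dist}(E,\mathcal S)\ge c_4\rho/2-O(\rho^{8/5})>0$ at all degenerate times. ∎

The next lemma supplies a nonvanishing fourth derivative, by means of a square wave.

**Lemma V.2.** *Let $\bar u$ be optimal for $L\in\mathcal B\cap\mathcal L$, and let $v_1,v_2\in C[0,T]$. There exist $\eta,\eta',\kappa>0$, a neighborhood $\mathcal V$ of $\bar u$, costs $L_k\in\mathcal B$ converging to $L+\kappa\Pi_{\bar u}$, and step functions $\vartheta_{ik}$ with $|\vartheta_{ik}|\ge\eta$, such that for the cost $L_k$ and every $u\in\mathcal V$,*
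$$|\dot e_v-(u-v)\Xi_v-\vartheta_{ik}|\le\eta/2\quad\text{a.e. on }\{t:|v-v_i(t)|<\eta'\}.\tag{9}$$
*Here $\Xi_v$ is the continuous function that (3) associates with $L$.*

*Proof.* Fix a small $\eta$, and let $\theta_i(t)=\Theta_{v_i(t)}(t)$ along $\bar u$. Divide $[0,T]$ into $k$ equal intervals. On the interval with left endpoint $s$, choose $a\in\{0,2\eta,4\eta\}$ at distance at least $\eta$ from both $|\theta_1(s)|$ and $|\theta_2(s)|$. Let $\sigma_k=a$ on its first half and $\sigma_k=-a$ on its second half, and put $\vartheta_{ik}=\theta_i(s)+\sigma_k$.

Since $\sigma_k\rightharpoonup0$, its fourth primitive $\psi_k$ tends to zero in $C^3$. Obtain $L_k$ by adding the price $\psi_k$ to $L+\kappa\Pi_{\bar u}$. This adds $\sigma_k+O(\kappa)$ to the right side of (3). Take $\kappa,\eta',\mathcal V$ small and $k$ large. ∎

**Lemma V.3.** *Suppose that some $L\in\mathcal B$ has $(E_1,E_2)\ne0$ at all degenerate times. Then, for some cost in $\mathcal B$, all degenerate times lie in $(0,T)$ and have $\det E\ne0$.*

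*Proof.* Call a degenerate time *parabolic* if $\det E=0$. At such a time $E_2\neq0$, and the kernel of $E$ is spanned by $(1,v)$, where $v=-E_1/E_2$.

Take $L\in\mathcal L$ and one of its optimal controls. Apply Lemma V.2, with $v_1=v_2$ a continuous extension of $v$ from the set of parabolic times. Replace $L$ by $L_k$ with $k$ large, and let $\bar u$ be optimal for it. By (F1), at each parabolic time $t_0$ of $\bar u$ we have $E_2\neq0$, and (9) holds near $t_0$ with $v=v(t_0)$.

*Step 1: locating parabolic times.* Let $u_j\to\bar u$, and consider costs that converge to $L$, or to an anchored version of $L$. Suppose that they are so close to $L$ in $\mathcal L^*$ that (9) holds with $3\eta/4$ on the right. Let $t_j\to t_0$ be parabolic times of $u_j$. We claim that
$$\tau:=|t_j-t_0|\le C\gamma,\qquad\text{where }\gamma=|B^j(t_0)|+|E^j(t_0)-\bar E(t_0)|.\tag{10}$$
Between $t_0$ and $t_j$ we have $E^j=\bar E(t_0)+O(\gamma+\tau)$. So $B^j(t_j)=0$ implies that $\int_{t_0}^{t_j}(u_j-v)=O(\gamma)+o(\tau)$. Moreover $e_v^j(t_0)=O(\gamma)$, while $\det E^j(t_j)=0$ gives
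$$e^j_v(t_j)=(E^j_1+vE^j_2)^2/E^j_2=O((\gamma+\tau)^2).$$
The step function in (9) is constant on each side of $t_0$, near $t_0$. Integrating (9) therefore gives $\eta\tau/4\le O(\gamma)+o(\tau)$, which proves (10).

Taking $u_j=\bar u$ shows that $\bar u$ has finitely many parabolic times.

*Step 2: the perturbation.* Anchor $L$ at $\bar u$, and add the price
$$\psi(t)=\epsilon\rho^4\sum_s\phi\big((t-s)/\rho\big).$$
The sum runs over $0$, $T$ and the parabolic times of $\bar u$. The function $\phi\in C_c^\infty$ equals $t^2/2$ near zero, $\epsilon$ is small and fixed, and $\rho\to0$.

Let $u_\rho$ be optimal. Since $\int\psi\dot Y=\int\ddot\psi W$, condition (4) gives $d=O(\rho^{5/2})$. Hence $Y=O(\rho)$ and $\Delta=O(\rho^2)$.

At $0$ and $T$ we have $|Y|+|W|=O(d)$. So $A^\rho=\bar A+\epsilon\rho^2+o(\rho^2)\neq0$ there, and these two times are not degenerate.

*Step 3: at an interior parabolic time $t_0$ of $\bar u$,*
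$$Y(t_0)=o(\rho),\qquad W(t_0)=o(\rho^2).\tag{11}$$
Along a subsequence, $\rho^{-1}\big(y_{u_\rho}(t_0+\rho s)-\bar y(t_0)\big)$ converges locally uniformly to a function $y_1(s)$. The same rescaling of $\bar y$ converges to some $y_0$. By (2) and Lemma III.1,
$$\rho^{-2}\dot\Psi^\rho(t_0+\rho s)\to\tfrac12\bar E_2(t_0)\,(y_1(s)-vs)^2,$$
and the same holds for $\bar u$ with $y_0$.

Suppose that $\bar E_2(t_0)>0$. Along a further subsequence, $\rho^{-3}\Psi^\rho(t_0+\rho s)$ converges to a nondecreasing function, or to $\pm\infty$. So $y_1$ first has slope $-1$, then follows the line $vs$, and then has slope $1$. Any of these pieces may be absent, and the middle one requires $|v|\le1$. The same description applies to $y_0$. Each of the two functions is therefore the maximum of its first affine piece, its last affine piece, and possibly $vs$.

The limit $\hat W$ of $\rho^{-2}W(t_0+\rho s)$ lies in $L^2(\mathbb R)$, because $d=O(\rho^{5/2})$. It satisfies $\hat W'=y_1-y_0$. Near $\pm\infty$ it is a polynomial, hence zero. Thus $y_0$ and $y_1$ have the same first and last pieces, and so one of them lies below the other. Then $\hat W$ is monotone, and $\hat W\equiv0$. This proves (11). If $\bar E_2(t_0)<0$, replace maxima by minima.

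*Step 4: conclusion.* Suppose that $u_\rho$ has parabolic times $t_\rho\to t_0$. Then $t_0$ is parabolic for $\bar u$, and (11) holds by Step 2 or Step 3. Lemma III.1 gives, at $t_0$,
$$B^\rho=o(\rho),\qquad E^\rho=\bar E+o(\rho),\qquad A^\rho+vB^\rho=\epsilon\rho^2+o(\rho^2).$$
By (10), $t_\rho-t_0=o(\rho)$. Between these two times, the derivative of $A^\rho+vB^\rho$ is $(1,v)E^\rho(1,u_\rho)^\top=o(\rho)$. Hence $A^\rho+vB^\rho\ne0$ at $t_\rho$, a contradiction. ∎

**Lemma V.4.** *Let $t_0\in(0,T)$ be a degenerate time of an optimal control, with $e_1e_{-1}\det E\neq0$. Then, on a short interval on each side of $t_0$, one of the following holds:*

- $u\equiv1$;
- $u\equiv-1$;
- $\Psi\equiv0$ *and* $B\ge c|t-t_0|$ *for some* $c>0$.

*Proof.* By symmetry it suffices to treat the right side. Translate so that $t_0=0$ and $y(0)=0$. Put $s(t)=y(t)/t\in[-1,1]$ and $q(s)=\frac12e_s(0)$. The roots of the polynomial $q$ are simple and different from $\pm1$. By (2),
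$$\dot\Psi=t^2q(s)+O(t^3),\qquad B=tq'(s)+O(t^2),\qquad A+sB=2tq(s)+O(t^2).\tag{12}$$

Consider a component $(a,b)$ of $\{\Psi\ne0\}$ with $0<a<b$ and $b$ small. Let $\sigma=\pm1$ be the control on it, and put $l=b-a$. At a maximum point $t^*$ of $|\Psi|$, the slope $s(t^*)$ is within $O(t^*)$ of a root of $q$, and
$$0\ge\sigma\ddot\Psi(t^*)=(1-\sigma s)B+O(t^{*2}).$$
It follows that $B$, $B_+$ and $B_-$ are all at most $-ct^*$ at $t^*$.

*First, $l\ge cb$.* Otherwise $l/b$ is small, and $B_\pm\le-cb$ on all of $[a,b]$. Then $|\Psi|$ is strictly concave there, and $a,b$ are simple zeros with $|\dot\Psi(a)|+|\dot\Psi(b)|=-\int_a^bB_\sigma$. Inequality (7) becomes $\int_a^bB_{-\sigma}\ge-Cl^2$, which bounds $l/b$ from below.

*Second, $m\ge cb$, where $m$ is the constant value of $t-\sigma y(t)$ on $(a,b)$.* Indeed, $t-\sigma y$ is nondecreasing, so $y=\sigma t+O(m)$ on $[0,b]$. By (12),
$$0=\Psi(b)=\tfrac13q(\sigma)b^3+O(mb^2+b^4),$$
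and $q(\sigma)\neq0$.

Let $V$ be a primitive of $q$. On $(a,b)$ we have $\dot s=\sigma m/t^2$, and therefore
$$V(s(b))-V(s(a))=\sigma m\int_a^b\frac{\dot\Psi}{t^4}\,dt+O(l)=4m\int_a^b\frac{|\Psi|}{t^5}\,dt+O(l).$$
Since $|\dddot\Psi|=|e_\sigma|\ge c$ on the arc, we have $\int_a^b|\Psi|\ge cl^4$. So each such arc increases $V(s)$ by at least a fixed positive amount. On $\{\Psi=0\}$, (12) gives $\frac d{dt}V(s)=O(1)$ a.e. As $V(s)$ is bounded, there are finitely many such arcs.

Hence, on some interval $(0,\delta)$, either $\Psi\ne0$ or $\Psi\equiv0$. In the second case $s(t)$ tends to a root $s_0\in(-1,1)$ of $q$, and $B=tq'(s_0)+o(t)$. If $q'(s_0)<0$, Lemma III.4 makes $u$ a constant $\pm1$ near $0^+$, which is incompatible with $|s_0|<1$. So $q'(s_0)>0$. ∎

**Proposition V.5.** *Some cost in $\mathcal B$ has no degenerate time.*

*Proof.* Apply the previous results in this order:

1. Lemma V.1 with $\mathcal S=\{0\}$;
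2. Lemma V.1 with $\mathcal S=\{E_1=E_2=0\}$;
3. Lemma V.3;
4. Lemma V.1 with $\mathcal S=\{e_1e_{-1}=0\}$.

We obtain an open ball $\mathcal B'\subset\mathcal B$ in which Lemma V.4 applies at every degenerate time, and $|\det E|$ is uniformly bounded below at those times. By (2), two degenerate times of one control are then more than some $\delta_0>0$ apart.

Suppose that every cost in $\mathcal B'$ has a degenerate time. Cover $[0,T]$ by finitely many closed intervals of length $\delta_0$. Fix one of them, $I$, an integer $j$, and one alternative of Lemma V.4 for each side. Consider the costs having an optimal control with a degenerate time in $I$ at which these alternatives hold, with $c=1/j$, on intervals of length $1/j$. By (F1), this set is closed in $\mathcal B'$. Countably many such sets cover $\mathcal B'$, so by Baire's theorem one of them has an interior point $L$.

Anchor $L$ at an optimal control $\bar u$, remaining in that interior. Translate time so that the degenerate time of $\bar u$ in $I$ is $0$. Let $\beta$ be smooth, with $0\le\beta\le1$, equal to one near $0$ and supported in $[-\rho,\rho]$, where $\rho<1/(2j)$. Add the price with $\dot\psi=\epsilon\beta$ that vanishes at the final time. We fix $\rho$ and let $\epsilon\to0^+$. Below, the constants $C$ do not depend on $\rho$, while the symbols $O$ and $o$ may.

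Some optimal control $u_\epsilon$ has a degenerate time $t_\epsilon\in I$ with the prescribed alternatives, and $t_\epsilon\to0$. By (4),
$$\tfrac\kappa2d^2\le-\epsilon\int\beta Y=\epsilon\int\dot\beta W,\tag{13}$$
so $d=O(\epsilon)$.

Let $\tilde A,\tilde B$ be the values along $u_\epsilon$ without the price. They vanish at $t_\epsilon$, since $\ddot\psi=0$ near $0$. By (2) and Lemma III.1,
$$\bar E(0)\binom{t_\epsilon}{\bar y(t_\epsilon)-\bar y(0)+Y(t_\epsilon)}=O\big(t_\epsilon^2+|t_\epsilon Y(t_\epsilon)|+\epsilon^{4/5}\big).$$
As $\bar E(0)$ is invertible, $|t_\epsilon|+|Y(t_\epsilon)|=O(\epsilon^{4/5})$. Next, Lemma III.1(iii) reads
$$\dot\Psi^\epsilon=\dot{\bar\Psi}+\tfrac12(\bar B+\tilde B)Y+R+\epsilon\beta.\tag{14}$$
At $t_\epsilon$ this gives $R(t_\epsilon)=-\epsilon+O(\epsilon^{8/5})$. In particular,
$$\epsilon\le Cd.\tag{15}$$

We now bound $-\int\beta Y$ from above. The interval $|t|\le\epsilon^{3/4}$ contributes $O(\epsilon^{3/2})$. For $\epsilon^{3/4}\le|t|\le1/(2j)$, the two controls obey the same alternative on each side.

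On a bang side, $W$ is affine on an interval of fixed length, so $|Y|\le Cd$. That side contributes at most $Cd\rho$.

On a singular side, $\dot\Psi^\epsilon=\dot{\bar\Psi}=0$ and $\bar B+\tilde B\ge|t|/j$. Since $\beta\le1$, (14) gives
$$\tfrac12(\bar B+\tilde B)Y\ge-\epsilon-R(t)\ge-Cd\,|t|^{1/2}-O(\epsilon^{6/5}).$$
That side contributes at most $Cd\sqrt\rho+O(\epsilon^{6/5}|\log\epsilon|)$.

Thus (13) and (15) yield $\kappa d^2\le C\sqrt\rho\,d^2+o(d^2)$ with $d>0$. This is impossible if $\rho$ was chosen small enough. ∎

## VI. Control characterization

**Theorem VI.1 (Generic running costs).** *Assume (H0), with any $n$ and any $\mu$. Then $(P_L)$ is regular for all $L$ in an open and dense subset of $\mathcal L$. For these $L$, the optimal control is unique and is a finite concatenation of arcs on which*
$$\bar u=\begin{cases}1&\text{if }\Psi>0,\\-1&\text{if }\Psi<0,\\-A/B&\text{if }\Psi\equiv0.\end{cases}$$
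*Moreover, $B>|A|$ on each closed singular arc, the first and last arcs are bang, and $\dot\Psi\ne0$ at each bang-bang junction.*

*Proof.* Openness follows from Proposition IV.1. By the same proposition and mollification, it suffices to find a regular cost in each ball $\mathcal B$ of Section V.

*Step 1: $B>0$ on $Z$.* Take the cost given by Proposition V.5 and an optimal control $\bar u$. By Lemma III.4, $\bar u$ is locally a constant $\pm1$ near the compact set $Z\cap\{B\le0\}$.

Choose a small price $\psi$ that is a finite sum of signed squares of bump functions, satisfies $\psi\bar u=|\psi|$, and does not vanish on that set. The control $\bar u$ remains optimal. Its new switching function $\Psi+\psi$ vanishes only where $\Psi=\psi=\dot\psi=0$. After anchoring, $B>0$ on $Z$ for the unique optimal control. This property survives $C^3$-small changes of the cost.

*Step 2: a tame cost.* Mollify, and apply Lemma V.2 with $v_1=1$ and $v_2=-1$. Let $u$ be optimal for $L_k$ with $k$ large. We claim that, on a short open interval on each side of any $t_0\in Z$,
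$$\text{either }\ \Psi\equiv0\text{ and }B_\pm>0,\qquad\text{or }\ \Psi\neq0\text{ and }u\ddot\Psi>0.\tag{16}$$

By symmetry, consider the right side and assume that $B_-(t_0)>0$. Then $\Psi$ is strictly concave where it is negative. So, near $t_0^+$, either $\Psi<0$, in which case (16) holds, or $\Psi\ge0$.

In the latter case, put $m(t)=\int_{t_0}^t(1-u)$. Since $\ddot\Psi=B_+-\dot mB$, we have $\dot m=(B_+/B)\mathbf 1_{\{\Psi=0\}}$. By (2) and (9), $B_+=b+O(m)$, where
$$b(t)=B_+(t_0)+e_1(t_0)(t-t_0)+\int_{t_0}^t(t-s)\vartheta(s)\,ds .$$
Here $\vartheta$ has constant sign and $\eta/2\le|\vartheta|\le C$. So $b$ has constant sign, and $|b|$ is comparable to $(t-t_0)^i$ for some $i\le2$.

Grönwall's inequality gives $m=O((t-t_0)^{i+1})$, so $B_+$ has the strict sign of $b$. If that sign were negative, we would have $\ddot\Psi<0$, contradicting $\Psi\ge0$. Hence $B_+>0$, and Lemma II.2 gives (16).

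By compactness, the zero set of $\Psi$ now consists of finitely many points and intervals. Near each isolated zero $t_0$, add a small price $\psi$ with $\psi u=|\psi|$. Use a signed bump if $u$ does not switch at $t_0$, and a signed bump times $t-t_0$ if it does. This removes the zero or makes it simple. After anchoring, the problem is tame, and (16) still holds. Call its optimal control $\bar u$.

*Step 3: a regular cost.* Let $S$ be the finite set formed by the endpoints of the components of $Z$ and the times in $Z$ where $B_+B_-=0$. Near $Z$ we have
$$B_\pm\ge-C|\dot\Psi|.\tag{17}$$
This is clear on $Z$. On an adjacent arc with $\bar u=1$, (16) gives $B_+>0$. If $B_+$ vanishes at the junction $s$, then $B_->0$ near $s$. Otherwise $|\dot\Psi|\ge c|t-s|$, while $B_-\ge-C|t-s|$. Arcs with $\bar u=-1$ are symmetric.

Choose $\phi\in C_c^\infty(\mathbb R^2)$ with $\phi(t,y)=y+y^2/2$ near the origin. Add the planar cost
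$$\ell=\epsilon\delta^2\sum_{s\in S}\phi\Big(\frac{t-s}\delta,\frac{y-\bar y(s)}\delta\Big).$$
We fix a small $\delta$ and let $\epsilon\to0$. The constants below depend on neither. Along $\bar u$ we have $\dot r=\ell_y$ and $r(T)=0$. So Proposition IV.1 gives
$$\|Y\|_\circ\le C\epsilon\delta^{3/2},\qquad\|Y\|_\infty\le C\epsilon\delta .$$
By Lemma III.1, $\dot\Psi^\epsilon=\dot\Psi+O(\epsilon\delta)$. Also $B^\epsilon_\pm=B_\pm+\epsilon+O(\epsilon\delta)$ on a neighborhood of $S$ that does not depend on $\epsilon$.

Near a component of $Z$, the set $\{|\dot\Psi|\le C\epsilon\delta\}$ is an interval that shrinks to that component, by (16). These intervals contain the new set $Z^\epsilon$. On them $B^\epsilon_\pm>0$: near $S$ this follows from (17) and the smallness of $\delta$, and away from $S$ it follows by continuity. By Lemma II.2, the zeros of $\Psi^\epsilon$ in each of these intervals form an interval of positive length.

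It remains to treat an endpoint $s\in\{0,T\}$ that belongs to $Z$. There $|Y(s)|\le\|Y\|_\circ$, so
$$\dot\Psi^\epsilon(s)=\epsilon\delta+O(\epsilon\delta^{3/2})\neq0.$$
Hence $s$ does not belong to the interval of zeros, and $\Psi^\epsilon(s)\ne0$. Finally, (4) holds by Proposition IV.1(ii). The perturbed problem is regular. ∎

We now return to the autonomous Mayer problem $(P)$, with no added cost. For $R>0$, let $\Omega_R$ be the set of all $C^4$ triples $\omega=(f_0,f_1,g)$ on $\mathbb R^n$ with $C^4$ norm at most $R$. With local $C^4$ convergence, it is a complete separable metric space, and (H0) holds for every distribution on it. Every problem satisfying (H0) is given by such a distribution, for some $R$.

**Theorem VI.2 (Generic distributions).** *Let $n\ge4$. The distributions on $\Omega_R$ for which $(P)$ is regular form a set that is open for weak convergence and dense in total variation. More precisely, for every $\mu$ and every $\epsilon\in(0,1)$, there is a system $\omega^*\in\Omega_R$ such that $(P)$ is regular for*
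$$(1-\epsilon)\mu+\epsilon\,\delta_{\omega^*}.$$

*Proof.* Openness is Proposition IV.1(iii) with $L=0$.

For density, translate so that $x_0=0$. Consider the system
$$\dot x_1=\gamma,\quad\dot x_2=\gamma u,\quad\dot x_3=\gamma x_2,\quad \dot x_4=\frac{1-\epsilon}{\epsilon\gamma}(L_0+uL_1)\Big(\frac{x_1}\gamma,\frac{x_2}\gamma,\frac{x_3}{\gamma^2}\Big),$$
with $g=\gamma x_4$ and any further coordinates constant. Define $\omega^*$ by multiplying these data by a fixed cutoff equal to one on the unit ball.

Choose $\gamma$ small. Then use Theorem VI.1 to choose a regular $L$ so small that $\omega^*\in\Omega_R$ and all its trajectories stay in the unit ball. The cost of the mixture is exactly $(1-\epsilon)J_L$. Regularity depends only on the cost functional, and is unaffected by a positive factor. ∎

## VII. Sampling and examples

### A. Sample average approximation

Let $\omega_1,\omega_2,\dots$ be independent with law $\mu$. As in [1], [16], the $k$-th sampled problem replaces $\mu$ by $\mu_k=\frac1k\sum_{i\le k}\delta_{\omega_i}$.

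**Corollary VII.1.** *Suppose that $(P_L)$ is regular. There are $C,c>0$ such that, for all $k\ge1$ and $0<s\le1$, the following holds with probability at least $1-Ce^{-cks^2}$. The sampled problem is regular, it has the same sequence of arcs as $(P_L)$, and its junction times are within $s$ of the true ones.*

*Proof.* We use the bounded differences inequality [24]. Suppose that a function of $k$ independent variables changes by at most $b$ when one variable is changed. Then it exceeds its mean by $s$ with probability at most $e^{-2s^2/(kb^2)}$.

A basic weak neighborhood of $\mu$ is defined by finitely many bounded continuous functions. So $(L,\mu_k)$ lies in the neighborhood of Proposition IV.1 with probability at least $1-Ce^{-ck}$.

The function $r$ of that proposition is an average of $k$ independent, centered, uniformly bounded elements of $H^2(0,T)\subset C^1[0,T]$. Hence $\mathbb E\|r\|_{H^2}\le Ck^{-1/2}$, and the same inequality gives $\mathbb P(\|r\|_{C^1}>s)\le Ce^{-cks^2}$. Now apply Proposition IV.1(iii). ∎

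### B. Examples

Singular arcs cannot be omitted from our theorems. Take $T=3$, $\dot x_1=u$, $\dot x_2=x_1^2/2$, $x(0)=(1,0)$ and $g=x_2+x_1/2$. Consider the control equal to $-1,0,-1$ on the three unit intervals. Along it,
$$\Psi(t)=-\tfrac12\operatorname{dist}(t,[1,2])^2,\qquad A=0,\qquad B=1.$$
The cost is convex, so this control is optimal. After anchoring, the problem is regular. By Proposition IV.1, its singular arc survives all small changes of the cost and of the distribution.

Fuller's problem, with a fixed horizon and a free endpoint, is $(P_L)$ with $g=0$, $L_1=0$ and $L_0=(a+bt+w)^2$. By Theorem VI.1, an arbitrarily $C^4$-small change of its running cost gives a stable optimal control with finitely many arcs.

## VIII. Conclusions

For generic average control-affine problems of class $C^4$ with one input and a free endpoint, the optimal control is described completely by finitely many junction times and the feedback (1), whose denominator is positive. This description is stable, and sampling recovers the junction times at the rate $k^{-1/2}$.

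Genericity is with respect to the distribution, when $n\ge4$, or to the added running cost. We make no claim for perturbations confined to a prescribed physical model. The proof uses the $C^4$ topology in an essential way, because the anchor has only four bounded derivatives. We do not know whether density holds in $C^r$ for $r>4$.
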